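# Limits to Improving Audit Mechanisms in Government Benefits Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benefits programs deter misreporting by auditing users at a cost $c$ and imposing a fine $k\ge c$ on those caught. Jalota, Tsao, and Pavone (2024) showed that, when the administrator cannot commit, the cost $V(k)$ of its least-favorable equilibrium is the value of a linear program. We determine how much a different mechanism can save. For independent user types, we consider all mechanisms that act on messages and audit results, fine at most $k$, never underpay an unaudited user, and pay each type at least its entitlement in expectation. Even with full commitment, every such mechanism costs at least $V(k+c)$ per user. This bound is within a factor $(1+\sqrt2)/2$ of the optimum on every instance, and that factor is sharp. It follows that redesign saves at most a fraction $c/k$ of $V(k)$ and at most $c^2/(4k)$ per user, and that charging caught users for their audits does at least as well. We also show that, with three types, the budget needed to sustain the least-favorable equilibrium can exceed the fraud it prevents. For $n$ users and distinct entitlements, the worst-case ratio of total cost to that of having no auditor is exactly $1+1/n$.

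## 1 Introduction

Food assistance, transit subsidies, and similar programs pay aid according to attributes that recipients report themselves. Audits can verify these reports, but one audit may cost as much as the aid at stake. The administrator must therefore accept some combination of audit spending and excess payments.

Jalota, Tsao, and Pavone (2024), henceforth JTP, model this trade-off as a game in which users report first and the administrator audits whenever doing so is profitable. They compute the administrator's least-favorable equilibrium by a linear program (LP). They also show that the audit budget pays for itself when there are two user types, and under a condition on the fine when there are more.

These results leave two questions open. First, the audit game is only one way to run a program. An administrator might commit to an audit policy, give its auditors a different objective, reward verified reports, or let one audit determine the next. JTP list other mechanisms and objectives as directions for future work. How much could they save? Second, is the condition on the fine needed, or would a better choice of budget remove it?

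**Our Contributions:** We answer both questions with sharp constants. Throughout, $0<c\le k$, and $V(k)$ is the per-user cost of the least-favorable equilibrium with fine $k$.

1. *A Lower Bound for General Mechanisms:* We study mechanisms that honor entitlements and fine at most $k$, for users with independent types (Definition 1). On every instance, each costs at least $V(k+c)$ per user (Theorem 1). Thus JTP's own LP, at a shifted fine, limits all of these alternatives.

2. *Tightness on Every Instance:* The optimal cost in this class is at most $\frac{1+\sqrt2}{2}V(k+c)$. We find the best possible factor for every ratio $k/c$ and show that three types already force it (Theorem 2).

3. *Prescriptive Insights:* No mechanism in the class improves on $V(k)$ by more than a fraction $c/k$, or by more than $c^2/(4k)$ per user, and both bounds are sharp (Corollary 1). Raising the fine to $k+c$ makes every equilibrium of the budget-unconstrained audit game at least as cheap as all of these mechanisms. No smaller increase has this property (Corollary 2).

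4. *Limits of Cost Effectiveness:* For every $c\le k$ and every number $n$ of users, there is a three-type instance in which no budget that sustains the least-favorable equilibrium pays for itself. With distinct entitlements, the worst-case cost ratio is exactly $1+1/n$ (Theorem 3).

All proofs are in the appendix.

## 2 Related Literature

Border and Sobel (1987) and Mookherjee and Png (1989) characterize optimal auditing with commitment. The incentive constraints in our Lemma 2, and the use of rewards for verified reports, adapt their approach. More recently, Das, Yu, and Zhang (2026) compute near-optimal committed audit policies against agents who select the worst equilibrium, with penalties that depend only on the report. Auditing without commitment is studied by Graetz, Reinganum, and Wilde (1986) and Khalil (1997), and with a mediator by Pollrich (2015). We quantify the gap between the two regimes. For two types, this comparison follows directly from standard formulas. To our knowledge, the bounds for arbitrary finite type spaces and their sharp constants are new.

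The idea that changing an auditor's incentives can replace commitment is due to earlier work. Melumad and Mookherjee (1989) recover the commitment outcome by delegating to a manager with a suitable contract, and Picard (1996) uses an agency that subsidizes insurers' audits. Polinsky and Shavell (1992) add enforcement costs to fines so that offenders internalize them. In our result, a single surcharge, chosen without knowing the prior or the entitlements, matches or beats the optimal mechanism in every equilibrium. This style of comparison is borrowed from Bulow and Klemperer (1996), who compare optimal auction design to one additional bidder.

Our proof of Theorem 2 begins with a standard path decomposition of generalized flows (see Goldberg, Plotkin, & Tardos, 1991). The rerouting of these paths is specific to our problem.

## 3 Model and Preliminaries

This section recalls the audit game (Section 3.1), defines the mechanisms to which we compare it (Section 3.2), and discusses our assumptions (Section 3.3).

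### 3.1 The Audit Game

Each of $n$ users has a private type, drawn independently from a full-support prior $q$ on a finite set $\mathcal S$. Type $m$ is entitled to $f(m)\ge0$ credits, where $f$ is not constant. Write $g_{ms}=f(s)-f(m)$, and let $\mathcal P=\{(m,s):g_{ms}>0\}$.

A user of type $m$ who reports $s$ receives $f(s)$, unless the report is false and audited. In that case the user receives $\min\{f(m),f(s)\}-k$. The administrator's *cost* is its expected net payment above entitlements, plus $c$ per audit.

We describe a reporting strategy by the joint probabilities $x_{ms}$ of type $m$ and report $s$. The administrator's gain from auditing report $s$ is
$$G_s(x)=\sum_{m\ne s}x_{ms}\big(k-c+[g_{ms}]_+\big)-c\,x_{ss}.$$
Up to a constant in the objective, JTP's linear program is
$$V(k)=\max\Big\{\sum_{m,s}x_{ms}g_{ms}\ :\ x\ge0,\quad \sum_s x_{ms}=q_m\ \ \forall m,\quad G_s(x)\le0\ \ \forall s\Big\}.\tag{1}$$

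In a *Stackelberg equilibrium*, each type optimizes while anticipating the administrator's best response to $x$, with ties broken against auditing. In a *signaling equilibrium* (a perfect Bayesian equilibrium), each type takes the audit policy as fixed. We use the following facts about the game without a budget constraint.

**Fact 1** (JTP, Theorem 1, Observation 3, and Proposition 3). *The reporting strategy of every Stackelberg or signaling equilibrium is feasible for (1). The optimal solutions of (1), paired with no audits, are the least-favorable Stackelberg equilibria.*

The administrator can always decline to audit. Hence every equilibrium of either kind costs at most $V(k)$ per user, and a least-favorable one costs exactly $V(k)$.

### 3.2 General Audit Mechanisms

In a *mechanism*, each user sends a message from a finite set. The administrator then audits users one at a time, learning each audited user's type. Finally it chooses net transfers $T_1,\dots,T_n$, assumed integrable. Every decision may depend on all messages, private randomness, and the types revealed so far. The administrator commits to this procedure, and users play a Bayes–Nash equilibrium of its choosing. Let $A_i$ be the event that user $i$ is audited.

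**Definition 1** (Admissible Mechanism). A mechanism is *admissible with fine $k$* if the following hold for each user $i$.

- **(M1) Entitlements are honored.** In equilibrium, $\mathbb E[T_i\mid m_i=m]\ge f(m)$ for every $m$, and $T_i\ge f(m_i)$ almost surely outside $A_i$.
- **(M2) Fines are bounded.** If $(m,s)\in\mathcal P$ and user $i$ of type $m$ plays the equilibrium strategy of type $s$, then $T_i\ge f(m)-k$ almost surely on $A_i$.

Its cost per user is $\frac1n\sum_i\mathbb E[T_i-f(m_i)+c\,\mathbf 1_{A_i}]$. We write $\mathrm{OPT}(k)$ for the infimum of this cost over admissible mechanisms.

### 3.3 Discussion of Modeling Assumptions

The class contains JTP's payment rule combined with any committed audit policy, including adaptive and budget-limited ones. Under that rule, truthful reporting guarantees $f(m)$, so nobody under-reports, and (M1) and (M2) follow. For the same reason, the class contains the signaling equilibria that arise under any objective for the auditor. It also allows bonuses and richer messages.

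Some protection for unaudited users is needed for a lower bound. Otherwise, the administrator could audit with probability $\varepsilon$, pay $f(m)/\varepsilon$ for a verified report, and pay nothing without an audit. This costs only $c\varepsilon$, but leaves almost all recipients without aid.

It also matters that a mechanism observes messages rather than mixed strategies. An administrator that could both commit and observe strategies would deter all fraud by threats alone.

## 4 Lower Bounds: Budget Unconstrained Setting

We state our bounds in Section 4.1, explain their proofs in Section 4.2, and interpret them in Section 4.3.

### 4.1 Main Results

**Theorem 1** (Lower Bound for Admissible Mechanisms). *On every instance with $0<c\le k$,*
$$\mathrm{OPT}(k)\ \ge\ V(k+c).$$
*Equality holds when $|\mathcal S|=2$.*

With more types the inequality can be strict. The next theorem determines by how much.

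**Theorem 2** (Tightness on Every Instance). *Let $0<c\le k$ and $\delta=\big(1+\sqrt{1+k/c}\,\big)^{-2}$. On every instance,*
$$\mathrm{OPT}(k)\ \le\ \frac{V(k+c)}{1-\delta}\ \le\ \frac{1+\sqrt2}{2}\,V(k+c).$$
*For every $c$ and $k$, the factor $1/(1-\delta)$ is the best possible, even when $|\mathcal S|=3$.*

Theorem 1 limits the improvement over JTP's equilibrium. Let $g_{\min}=\min_{(m,s)\in\mathcal P}g_{ms}$.

**Corollary 1** (Room for Improvement). *On every instance with $0<c\le k$,*
$$V(k)-\mathrm{OPT}(k)\ \le\ \min\Big\{\frac{c}{k+g_{\min}}\,V(k),\ \frac{c^2}{4k}\Big\}.$$
*For every $c$ and $k$, each bound is attained by a two-type instance, the first for every value of $g_{\min}$.*

It also shows how to obtain that improvement within the audit game.

**Corollary 2** (A Surcharge Replaces Commitment). *Let $0<c\le k$. Every Stackelberg or signaling equilibrium of the budget-unconstrained audit game with fine $k+c$ costs at most $\mathrm{OPT}(k)$ per user. There is a two-type instance on which $V(K)>\mathrm{OPT}(k)$ for every $K\in[k,k+c)$.*

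### 4.2 Key Ideas for Establishing Theorems 1 and 2

*Ingredient (i): A common formulation.* A *flow* is a vector $y\ge0$ indexed by $\mathcal P$, which we interpret as masses of upward misreports. For $\kappa\ge0$, define
$$\mathrm{val}(y)=\sum_{\mathcal P}y_{ms}g_{ms},\qquad o_s(y)=\sum_{s'}y_{ss'},\qquad h^{\kappa}_s(y)=\frac1c\sum_m y_{ms}(\kappa+g_{ms}).$$
Here $o_s$ is the mass of type $s$ that misreports. The quantity $h_s^\kappa$ is the truthful mass of type $s$ needed as *cover*, that is, to make auditing report $s$ unprofitable when the fine is $\kappa+c$.

**Lemma 1** (Equilibrium Cost). *For every $\kappa\ge0$,*
$$V(\kappa+c)=\max\{\mathrm{val}(y):\ o_s(y)+h_s^\kappa(y)\le q_s\ \ \forall s\}.\tag{2}$$

**Lemma 2** (Optimal Mechanism Cost). *For every number of users,*
$$\mathrm{OPT}(k)=\max\{\mathrm{val}(y):\ \max\{o_s(y),h_s^k(y)\}\le q_s\ \ \forall s\}.\tag{3}$$

At $\kappa=k$, the two programs differ in one respect. In (3), the same mass may both misreport and provide cover, while in (2) it must choose. This gives Theorem 1. Halving a solution of (3) would give Theorem 2 with a factor of two.

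*Ingredient (ii): Rerouting along chains.* To obtain the sharp factor, we decompose a solution of (3) into chains in which each type covers the type below it and imitates the type above it. We then move up each chain, letting lower types skip over the type that plays both roles. Each step removes one conflict and preserves the value exactly, but increases the cover needed at the next type. We give up value only once, at the top of the chain, so the fraction lost does not grow with its length.

### 4.3 Discussion

**Remark 1** (Budgets and Excess Payments). JTP also measure total cost as the audit budget plus excess payments, without credit for fines. For any admissible mechanism, this is at least $n$ times the cost in Definition 1. Hence the lower bound $nV(k+c)$ applies to this measure too.

**Remark 2** (Transit Benefits Case Study). JTP calibrate Washington D.C.'s federal transit benefits program with $k=\$300$ and three audit costs. The table gives our bounds, rounded, for these parameters. They hold for every prior.

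| Audit cost $c$ | \$25 | \$75 | \$125 |
|---|---|---|---|
| Largest relative saving over $V(k)$, JTP's two types ($g_{\min}=55$) | 7.0% | 21.1% | 35.2% |
| Largest relative saving over $V(k)$, any types | 8.3% | 25.0% | 41.7% |
| Largest saving per user, any types | \$0.52 | \$4.69 | \$13.02 |
| Largest relative error $\delta$ of the lower bound | 4.7% | 9.5% | 12.4% |

## 5 Cost Effectiveness: Budget Constrained Setting

We now return to the audit game and ask whether its budget pays for itself. Let $f_{\max}=\max_s f(s)$, and define
$$d_m=f_{\max}-f(m),\qquad W=\sum_m q_md_m .$$
Without an auditor, every user claims $f_{\max}$, so the total cost is $C^{\text{No Audit}}=nW$. At a least-favorable equilibrium supported by a budget $B$, JTP's total cost is $C^{\text{Audit}}=B+nV(k)$.

Suppose all users play an optimal solution $x$ of (1), and one deviates to $\hat x$. No other user is worth auditing. As in the proof of JTP's Theorem 3, the administrator therefore audits the deviator's report $s$ with probability $\beta=\min\{1,B/c\}$ if $G_s(\hat x)>0$, and does not audit it otherwise.

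JTP consider two kinds of deviation. In their Definition 2, a single type changes its reports to raise its own payoff. In the proof of their Theorem 3, the user changes the whole strategy to raise its expected payoff. We say that $B$ *sustains* $x$ if neither kind is profitable.

JTP obtain $C^{\text{Audit}}\le C^{\text{No Audit}}$ for two types (their Theorem 5). For more types, their Theorem 6 requires a lower bound on $k$ that depends on the prior. We show that the inequality can fail for any fine, and determine by how much.

**Theorem 3** (Sharp Cost Comparison). *Fix $0<c\le k$ and $n\ge1$.*

*(i) If entitlements are distinct, the budget $B=W$ sustains every optimal solution of (1). With this budget, $C^{\text{Audit}}\le(1+1/n)\,C^{\text{No Audit}}$.*

*(ii) For all $\Delta,\varepsilon>0$, there is an instance with three distinct entitlements and $\max_m d_m=\Delta$ on which every budget that sustains an optimal solution of (1) gives*
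$$C^{\text{Audit}}\ge(1+1/n-\varepsilon)\,C^{\text{No Audit}}.$$
*This remains true if only one of the two kinds of deviation is allowed.*

In the single-user setting of JTP's Theorem 6, auditing can thus nearly double the total cost. In our example, the two highest types have almost equal entitlements and the highest is rare. Nearly everyone already collects almost $f_{\max}$, so auditing saves almost nothing. Yet a small truthful part of the lowest type risks little by claiming the rare top type, and deterring it requires nearly the full budget $c\Delta/(k+\Delta)$.

## 6 Conclusion and Future Work

For mechanisms that honor entitlements and fine at most $k\ge c$, commitment and redesign together are worth no more than adding the cost of one audit to the fine. JTP's linear program at that higher fine determines the optimal cost to within a sharp factor of $(1+\sqrt2)/2$. Their two-type cost-effectiveness guarantee does not extend unconditionally to three types, although with distinct entitlements it holds up to the sharp factor $1+1/n$.

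Two questions remain open. Our lower bound uses independence across users, and with correlated types one audit can expose other users. Our rerouting argument uses a constant fine, and we do not know the sharp factor when fines depend on the type and the report.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Consider (1) with fine $\kappa+c$. Suppose mass is placed on a pair $(m,s)$ with $m\ne s$ and $g_{ms}\le0$. Moving it to $(m,m)$ weakly lowers $G_s$ and $G_m$ and weakly raises the objective, strictly so if $g_{ms}<0$.

We may therefore assume that all false reports lie in $\mathcal P$. Let $y$ be the restriction of $x$ to $\mathcal P$, so that $x_{ss}=q_s-o_s(y)$. The constraint $G_s(x)\le0$ reads $h^\kappa_s(y)\le q_s-o_s(y)$, and it implies $x_{ss}\ge0$. This is (2). ∎

### A.2 Proof of Lemma 2

Program (3) has the constraints $\sum_s y_{ms}\le q_m$ and $\sum_m y_{ms}(k+g_{ms})\le cq_s$. By LP duality, its value equals
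$$\min\Big\{\sum_m q_m(r_m+ca_m)\ :\ r,a\ge0,\quad r_m+a_s(k+g_{ms})\ge g_{ms}\ \ \forall(m,s)\in\mathcal P\Big\}.\tag{4}$$

*Every admissible mechanism costs at least (4).* Fix a user $i$ and set
$$a_m=\Pr(A_i\mid m_i=m),\qquad r_m=\mathbb E[T_i\mid m_i=m]-f(m).$$
By (M1), $r_m\ge0$.

For $(m,s)\in\mathcal P$, compare two runs of the mechanism. In the first, user $i$ has type $s$. In the second, user $i$ has type $m$ and imitates $s$. Because types are independent, we can couple the runs so that all messages, all other users' types, and the administrator's randomness coincide.

The runs then agree until $i$ is audited. So the imitator is audited with probability $a_s$. When it is not audited, it receives the same transfer as type $s$, which is at least $f(s)$ by (M1). By (M2) and the equilibrium condition,
$$f(m)+r_m\ \ge\ (1-a_s)f(s)+a_s(f(m)-k)=f(m)+g_{ms}-a_s(k+g_{ms}).$$
Thus $(r,a)$ is feasible for (4), and its objective is the expected cost of user $i$. Averaging over $i$ proves the claim.

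*The value (4) can be approached.* Take an optimal $(r,a)$. We may assume $a\le1$, since $a_s=1$ satisfies every constraint in which $a_s$ appears. For $\varepsilon\in(0,1)$, replace each $a_s$ by $\max\{a_s,\varepsilon\}$.

Ask each user for a type, and audit report $s$ with probability $a_s$. Use the payments of the audit game, with an added bonus $r_s/a_s$ for an audited truthful report $s$. Type $m$ earns $f(m)+r_m$ by telling the truth. A false report $s$ earns $f(m)+g_{ms}-a_s(k+g_{ms})\le f(m)+r_m$ if $(m,s)\in\mathcal P$, and at most $f(m)$ otherwise.

Truthful reporting is therefore an equilibrium, and (M1) and (M2) hold. The cost exceeds (4) by at most $c\varepsilon$. ∎

### A.3 Proof of Theorem 1

A flow that is feasible for (2) with $\kappa=k$ is feasible for (3), which proves the inequality.

With two types $L,H$ and $\Delta=f(H)-f(L)>0$, the set $\mathcal P$ has one element, and Lemmas 1 and 2 give
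$$V(K)=\Delta\min\Big\{q_L,\frac{cq_H}{K-c+\Delta}\Big\},\qquad \mathrm{OPT}(k)=\Delta\min\Big\{q_L,\frac{cq_H}{k+\Delta}\Big\}.\tag{5}$$
These agree at $K=k+c$. ∎

### A.4 Proof of Theorem 2

Rescale $f$, $k$, and $c$ so that $c=1$. Then $k\ge1$ and $\delta=(1+\sqrt{k+1})^{-2}\le3-2\sqrt2$, so $1/(1-\delta)\le(1+\sqrt2)/2$. Write $h=h^k$.

For every $\gamma>0$, we have $(1+\gamma)(k+1+\gamma)/\gamma=\gamma+(k+1)/\gamma+k+2\ge1/\delta$. Equivalently,
$$\frac{\gamma}{k+1+\gamma}\le\delta(1+\gamma).\tag{6}$$

**Step 1: Decomposition into chains.** A *chain* consists of types $m_0,\dots,m_N$, where $N\ge1$, with gaps $\gamma_i=f(m_i)-f(m_{i-1})>0$ and weights
$$w_0>0,\qquad w_i=w_{i-1}(k+\gamma_i).$$
Its flow places mass $w_{i-1}$ on the pair $(m_{i-1},m_i)$ for each $i\ge1$.

Let $y$ be optimal for (3). Its support is acyclic. While $y\ne0$, choose a path in the support from a type with no incoming flow to a type with no outgoing flow. Subtract the largest chain flow along this path that keeps $y\ge0$.

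This subtraction lowers $o_{m_i}$ by $w_i$ for $i<N$, and lowers $h_{m_i}$ by $w_i$ for $i>0$. Since $h_{m_0}=o_{m_N}=0$, it lowers $\max\{o_{m_i},h_{m_i}\}$ by exactly $w_i$ for every $i$. It also removes a pair from the support, so the process ends.

Hence the original $y$ is a sum of chain flows whose weights at each type $s$ total $\max\{o_s(y),h_s(y)\}\le q_s$. Since $\mathrm{val}$, $o$, and $h$ are linear, Lemma 1 reduces the bound $V(k+1)\ge(1-\delta)\mathrm{OPT}(k)$ to the following statement.

**Lemma 3** (Rerouting a Chain). *Label the types of a chain $0,\dots,N$, and let $E_i=\sum_{j=1}^i w_{j-1}\gamma_j$. There is a flow $z$ on these types with $o_i(z)+h_i(z)\le w_i$ for all $i$ and $\mathrm{val}(z)\ge(1-\delta)E_N$.*

We prove the lemma in Steps 2 and 3. Since $k\ge1$, the weights increase and $w_{j-1}\gamma_j\le w_j-w_{j-1}$. Hence
$$E_i\le w_i\qquad(0\le i\le N).\tag{7}$$

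**Step 2: Moving conflicts upward without loss.** For $i=1,\dots,N$, we construct a flow $z^i$ on the types $0,\dots,i$ such that:

- (a) $o_j(z^i)+h_j(z^i)\le w_j$ for all $j<i$;
- (b) $\mathrm{val}(z^i)=E_i$;
- (c) the total mass entering $i$ is $w_{i-1}$.

Let $L_i=h_i(z^i)$. All mass entering $i$ has gap at least $\gamma_i$, so (c) gives $L_i\ge w_i$. Also, $L_i-kw_{i-1}$ is the value of the flow entering $i$, which is at most $E_i$ by (b). Thus any flow with these properties satisfies
$$w_i\ \le\ L_i\ \le\ kw_{i-1}+E_i\ =\ w_i+E_{i-1}.\tag{8}$$

Let $z^1$ place mass $w_0$ on $(0,1)$. Given $z^i$ with $i<N$, abbreviate $w=w_i$, $\mu=w_{i-1}$, $L=L_i$, and $\gamma=\gamma_{i+1}$. Put $\phi_0=1-w/L\ge0$. For $\phi\in[\phi_0,1]$, obtain $z(\phi)$ from $z^i$ by two changes:

- redirect a fraction $\phi$ of every flow entering $i$ so that it enters $i+1$;
- add mass $u(\phi)=w-(1-\phi)L\ge0$ on the pair $(i,i+1)$.

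For $j<i$, neither $o_j$ nor $h_j$ changes. At $i$, we have $o_i+h_i=u(\phi)+(1-\phi)L=w$. The mass entering $i+1$ is $\phi\mu+u(\phi)$, and
$$\mathrm{val}(z(\phi))=E_i+\gamma\big(\phi\mu+u(\phi)\big),\qquad \Lambda(\phi):=h_{i+1}(z(\phi))=\phi(L+\mu\gamma)+u(\phi)(k+\gamma).\tag{9}$$

Take $\phi_1=L/(L+\mu)$. Then $u(\phi_1)=w-\phi_1\mu\ge0$, so $\phi_1\in[\phi_0,1]$. At $\phi_1$, the mass entering $i+1$ is $w$, and the value is $E_i+\gamma w=E_{i+1}$. Hence $z^{i+1}=z(\phi_1)$ satisfies (a)–(c).

**Step 3: Paying once at the top.** If $N=1$, then $z^1$ proves the lemma. Otherwise, consider the last step of the construction, with $i=N-1$. Every $z(\phi)$ satisfies the required constraints below $N$, so it remains to ensure $\Lambda(\phi)\le w_N$.

At $\phi_0$, we use (7), (8), and $\mu\le w\le L$ to get
$$\Lambda(\phi_0)=(L-w)\Big(1+\frac{\mu\gamma}{L}\Big)\le E_{N-2}(1+\gamma)\le w(k+\gamma)=w_N.$$
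At $\phi_1$, equations (8) and (9) give
$$0\ \le\ \Lambda(\phi_1)-w_N=\phi_1(L-k\mu)\ \le\ \phi_1E_{N-1}.$$
So there is $\phi^*\in[\phi_0,\phi_1]$ with $\Lambda(\phi^*)=w_N$.

Both functions in (9) are affine in $\phi$. The value has slope $\gamma(L+\mu)$, and $\Lambda$ has slope at least $L(k+1+\gamma)$. Therefore
$$E_N-\mathrm{val}(z(\phi^*))\ \le\ \gamma(L+\mu)\,\frac{\phi_1E_{N-1}}{L(k+1+\gamma)}=\frac{\gamma E_{N-1}}{k+1+\gamma}.$$
By (6) and (7), the right-hand side is at most
$$\delta(1+\gamma)E_{N-1}\le\delta(E_{N-1}+\gamma w_{N-1})=\delta E_N.$$
This proves Lemma 3, and with it the upper bound.

**Step 4: Sharpness.** Let $b=\sqrt{k+1}$. Take three types $0,1,2$ with consecutive gaps $t$ and $b$, and with masses
$$w_0=\frac1{k+t},\qquad w_1=1,\qquad w_2=k+b.$$
Programs (2) and (3) scale linearly in the masses, so normalizing them to a prior does not affect the ratio of their values. The chain flow is feasible for (3). Its value $t/(k+t)+b$ tends to $1+b$ as $t\to\infty$.

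By weak duality, the value of (2) at $\kappa=k$ is at most $\sum_m w_mv_m$ for any $v\ge0$ satisfying $v_m+v_s(k+g_{ms})\ge g_{ms}$ on $\mathcal P$. Choose
$$v_1=v_2=\lambda:=\frac b{k+1+b}=\frac1{1+b},\qquad v_0=(1-\lambda)(t+b).$$
The constraint for $(1,2)$ holds with equality. Those for $(0,s)$ hold because $v_0\ge(1-\lambda)g_{0s}$.

The resulting bound is $(1-\lambda)(t+b)/(k+t)+b$, which tends to $1+b-\lambda$. Hence
$$\limsup_{t\to\infty}\frac{V(k+1)}{\mathrm{OPT}(k)}\le1-\frac{\lambda}{1+b}=1-\delta.\qquad∎$$

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $y$ be optimal for (2) with $\kappa=k-c$, so that $\mathrm{val}(y)=V(k)$. Summing its constraints over $s$ gives
$$\sum_{\mathcal P}y_{ms}(k+g_{ms})\le c.\tag{10}$$
Set $y'_{ms}=y_{ms}(k-c+g_{ms})/(k+g_{ms})$. Then $o(y')\le o(y)$ and $h^k(y')=h^{k-c}(y)$, so $y'$ is feasible for (2) with $\kappa=k$. By Theorem 1,
$$V(k)-\mathrm{OPT}(k)\le\mathrm{val}(y)-\mathrm{val}(y')=\sum_{\mathcal P}y_{ms}\frac{c\,g_{ms}}{k+g_{ms}}.$$
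This is at most $cV(k)/(k+g_{\min})$. Since $g/(k+g)\le(k+g)/(4k)$, inequality (10) shows that it is also at most $c^2/(4k)$.

For equality, take two types with $q_L=c/(k+\Delta)$. By (5), $V(k)=c\Delta/(k+\Delta)$ and $\mathrm{OPT}(k)=\big(1-\frac c{k+\Delta}\big)V(k)$. This attains the first bound for every $\Delta$, and the second when $\Delta=k$. ∎

*Corollary 2.* By Fact 1, every equilibrium with fine $k+c$ costs at most $V(k+c)$, which is at most $\mathrm{OPT}(k)$ by Theorem 1. For the second claim, take two types with $q_L>cq_H/(k+\Delta)$. Then (5) gives $V(K)>\mathrm{OPT}(k)$ for all $K\in[k,k+c)$. ∎

### A.6 Proof of Theorem 3(i)

Let $x$ be optimal for (1), and let $\beta=\min\{1,W/c\}>0$. Since $V(k)\le W$, the cost bound follows once we show that no deviation is profitable.

A false report $s$ by type $m$ that is audited with probability $\beta$ pays
$$(1-\beta)f(s)+\beta\big(\min\{f(s),f(m)\}-k\big)\ \le\ f_{\max}-\beta(k+d_m).\tag{11}$$

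**Step 1: Deviations of the whole strategy.** For a nonnegative array $x'$, let $D(x')=\sum_{m,s}x'_{ms}d_s$. A strategy $x'$ that is feasible for (1) pays $f_{\max}-D(x')$, so $x$ minimizes $D$ among such strategies. Call type $m$ *far* if $d_m>\beta(k+d_m)$.

Given a deviation $\hat x$, modify its false reports at every $s$ with $G_s(\hat x)>0$ as follows. If the type is not far, make this mass truthful. If the type is far, delete this mass.

Let $z_m$ be the deleted mass of type $m$, let $x'$ be the remaining array, and put $L=\sum_m z_m(k+d_m)$. Then $G_s(x')\le0$ for all $s$. By (11), the deviation pays at most
$$f_{\max}-D(x')-\beta L.$$
If $z=0$, then $x'$ is feasible for (1), and we are done.

Otherwise, a far type exists, so $\beta=W/c<1$. Moreover, $\beta L<\sum_m z_md_m\le W$, so $L<c$. The total deleted mass $\mu=\sum_m z_m$ therefore satisfies $\mu\le L/k\le L/c<1$.

Every far type has $d_m>\beta k\ge W$. Hence the distribution $\bar q=(q-z)/(1-\mu)$ satisfies $\sum_s\bar q_sd_s\le W$. Define
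$$\theta=\frac{L/c-\mu}{1-\mu}\in[0,1),\qquad x''_{ms}=(1-\theta)x'_{ms}+\theta(q_m-z_m)\mathbf 1_{\{m=s\}}+z_m\bar q_s.$$
The row sums of $x''$ are $q$. By linearity of $G_s$,
$$G_s(x'')\le-c\theta(1-\mu)\bar q_s+\bar q_s\sum_m z_m(k-c+d_m)=0.$$
So $x''$ is feasible for (1). Since $\theta(1-\mu)+\mu=L/c$,
$$D(x)\le D(x'')=(1-\theta)D(x')+\frac Lc\sum_s\bar q_sd_s\le D(x')+\beta L.$$
The deviation is therefore not profitable.

**Step 2: Structure of optimal solutions.** Order the types by entitlement. By the argument in Appendix A.1, $x$ contains no under-reports. Let $t$ be the lowest report that $x$ uses. The constraint $G_t(x)\le0$ forces $x_{tt}>0$. We establish three claims. The first also appears in JTP's proof of their Lemma 1.

*(a) $G_s(x)=0$ for all $s>t$.* Otherwise, move a little mass from report $t$ to report $s$, using false mass if report $t$ has any and truthful mass if it has none. This preserves feasibility and raises the objective, a contradiction.

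*(b) No type $m>t$ misreports.* Suppose $x_{ms}>0$ with $t<m<s$. Define the *load* of an upward misreport with gap $g$ to be its mass times $k-c+g$. The constraint at any report $j$ says that its incoming load is at most $cx_{jj}$. The value per unit of load, $g/(k-c+g)$, is nondecreasing in $g$.

Move a small mass $\epsilon$ from $(m,s)$ to $(m,m)$. Replace its load at $s$ by moving mass
$$\epsilon'=\epsilon\,\frac{k-c+g_{ms}}{k-c+g_{ts}}<\epsilon$$
from $(t,t)$ to $(t,s)$. Next, remove load $c\epsilon'$ from report $t$, or all of its load if it has less. Let the same types send the same loads to report $m$ instead. This requires less mass, and we make the remainder truthful.

The new strategy is feasible. Each removed load has been replaced by an equal load with a larger gap, so the new strategy is also optimal. It still uses report $t$, but has $G_m\le c\epsilon'-c\epsilon<0$. This contradicts (a), applied to the new strategy.

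*(c) $\beta\ge d_t/(k+d_t)$.* Let $P_s=\sum_m x_{ms}$ and $\psi(g)=cg/(k+g)$. For $s>t$, claim (a) gives $\sum_{m\ne s}x_{ms}(k+g_{ms})=cP_s$. By (b), every positive term in this sum has $g_{ms}\ge g_{ts}$. Therefore $\sum_m x_{ms}g_{ms}\ge P_s\psi(g_{ts})$, and this inequality also holds for $s=t$.

Since $c\le k$, the function $\psi$ is 1-Lipschitz on $[0,\infty)$. Using $d_t=d_s+g_{ts}$, we obtain
$$W=\sum_{s\ge t}\Big(P_sd_s+\sum_m x_{ms}g_{ms}\Big)\ge\sum_{s\ge t}P_s\big(d_s+\psi(g_{ts})\big)\ge\psi(d_t),$$
which proves (c).

**Step 3: Deviations of a single type.** We adapt the accounting in JTP's Lemma 1. Fix a type $m$, and let $v$ be the smallest credit amount among the reports it uses under $x$. Then $v\ge\max\{f(t),f(m)\}$.

By (c), $\beta(k+d_m)\ge\min\{d_t,d_m\}$. Hence, by (11), a false report audited with probability $\beta$ pays at most $v$. Now consider any deviation by type $m$.

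- Mass removed from a report was earning at least $v$.
- Mass left in place earns no more than before.
- Mass added to a report $s$ with $f(s)\le v$ earns at most $v$.
- Mass added to a report $s$ with $f(s)>v$ is false, and it makes $G_s$ positive by (a). It therefore also earns at most $v$.

The added and removed masses are equal, so the deviation is not profitable. ∎

### A.7 Proof of Theorem 3(ii)

For small $\eta>0$, let $p=c/(k+\Delta-\eta)$. Take types $1,2,3$ with
$$f=(0,\ \Delta-\eta,\ \Delta),\qquad q=(p+\eta,\ \ 1-p-\eta-\eta^3,\ \ \eta^3).$$
This is a full-support prior for small $\eta$, since $c<k+\Delta$. Put $R=c\Delta/(k+\Delta)$. All limits below are taken as $\eta\to0$.

*Excess payments.* We have $W=q_1\Delta+q_2\eta\to R$. Using only misreports from type 1 to report 2 gives
$$W\ \ge\ V(k)\ \ge\ (\Delta-\eta)\min\Big\{q_1,\frac{cq_2}{k-c+\Delta-\eta}\Big\}\ \to\ R.$$
Hence $V(k)\to R$.

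*Required budget.* Let $x$ be any optimal solution of (1). It contains no under-reports. By (10), $x_{12}+x_{13}\le p$, so $x_{11}\ge\eta$.

For $m<3$, we have $k-c+g_{m3}\ge\eta$. Together with $G_3(x)\le0$, this gives
$$H:=\sum_{m<3}x_{m3}(k+g_{m3})\le\Big(1+\frac c\eta\Big)\sum_{m<3}x_{m3}(k-c+g_{m3})\le\Big(1+\frac c\eta\Big)c\eta^3=O(\eta^2).$$

Let type 1 move mass $\eta$ from report 1 to report 3. Reports 1 and 2 remain unaudited, and report 3 is audited with probability at most $\beta=\min\{1,B/c\}$. The moved mass gains at least $\eta\big(\Delta-\beta(k+\Delta)\big)$. The false reports already at 3 lose at most $H$ in total.

If this gain exceeds $H$, the deviation is profitable both for type 1 and for the user as a whole. Ruling out either kind of deviation therefore requires
$$B\ \ge\ c\beta\ \ge\ \frac{c\,(\Delta-H/\eta)}{k+\Delta}=R-O(\eta),$$
uniformly over optimal solutions $x$. Consequently,
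$$\frac{C^{\text{Audit}}}{C^{\text{No Audit}}}\ \ge\ \frac{R-O(\eta)+nV(k)}{nW}\ \longrightarrow\ 1+\frac1n.$$
Taking $\eta$ small enough completes the proof. ∎
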